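\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ts}{T^\star}

\title{Threshold Resetting without Knowing the Threshold:\\
A Universal Restart Rule within a Constant Factor of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

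\begin{document}
\maketitle

\begin{abstract}
Koubaa and Mare\v{c}ek model the progress variable of a restarted first-order method as a stochastically monotone Markov chain and prove that a threshold policy minimises the expected iteration count. The threshold depends on the instance. We ask how much must be lost by a rule that knows neither the dynamics nor the restart law, has no pilot runs, and can never resume a run it has abandoned. For restart schedules that do not watch the run, the classical answer is a logarithmic factor. Here the loss is bounded by an absolute constant. We give one rule, which only compares observed values, whose expected count is at most $15$ times that of the optimal policy in every monotone model. The same rule is optimal up to constants under every time limit. A variant respects any prescribed floor and cap on the restart probability and is within a factor $27$ of the constrained optimum. No rule achieves a factor below $5/2$. If a restart may be rejected after its destination has been seen, the best factor is exactly $2$. Finally, projected PDHG can violate monotonicity, and every rule that sees only the progress variable can then be quadratically slower than the optimum.
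\end{abstract}

\section{Introduction}

A solver that may be restarted at random has to decide when a run is no longer worth continuing. \citet{km} study this decision for the primal-dual hybrid gradient method (PDHG) in linear programming. They reduce the iterate to a scalar progress variable, the squared length of a step, and treat it as a Markov chain. If the chain is stochastically monotone, it is optimal to restart as often as allowed above a threshold $\beta^\star$ and as seldom as allowed below it. They also point out that $\beta^\star$ varies with the instance and is defined through the optimal cost, so that calibrating it is circular \citep[Remark~5]{km}.

This paper asks whether the threshold needs to be known at all. It cannot be estimated from successful runs, because the first success ends the solve. There is also a classical reason to expect a loss that grows with the difficulty of the instance: a restart schedule chosen without knowledge of the running-time law loses a logarithmic factor, even against the best schedule that ignores the state \citep{lsz}. We show that in the monotone model the loss is bounded, and bounded against the best state-dependent policy. Write $\Ts$ for the expected count of that policy. The results are as follows.
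\begin{enumerate}
\item \emph{An observable error bound.} A threshold policy that restarts at a fraction $p$ of its iterations needs at most $\Ts/\min\{p,1-p\}$ iterations in expectation, however far its threshold is from $\beta^\star$ (Theorem~\ref{thm:balance}).
\item \emph{A universal rule.} The \emph{ratchet} of Algorithm~\ref{alg:ratchet} lowers its threshold whenever continuing has become too frequent. It needs at most $15\Ts$ iterations in expectation (Theorem~\ref{thm:main}). For every $t$, its probability of finishing in $74t$ iterations is at least $1/52$ of the best probability of finishing in $t$ (Theorem~\ref{thm:limit}).
\item \emph{Constrained versions.} A constant factor persists under a floor and a cap on the restart probability (Corollary~\ref{cor:cap}). It also persists when a geometric restart coin replaces the rule's memory (Proposition~\ref{prop:coin}).
\item \emph{Lower bounds.} The best universal factor is at least $5/2$, and it drops to exactly $2$ if restarts may be rejected (Theorem~\ref{thm:lower}). Without monotonicity it is unbounded, already for PDHG (Proposition~\ref{prop:nonmono}).
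\end{enumerate}

\subsection{A motivating example: a staircase of walls}
\label{sec:example}

We extend the plateau-and-wall family of \citet{km}. Minimise $-\sum_l\delta_lw_l$ subject to $w\le0$, where all $\delta_l>0$. With unit step size, PDHG maps $w_l$ to $\min\{0,w_l+\delta_l\}$. A restart of \emph{depth} $J$ sets $w_l=-(J-l+1)^+\delta_l$. The squared length of the $k$-th step after it is
\[
R_k=g\bigl((J-k+1)^+\bigr),\qquad g(i):=\delta_1^2+\dots+\delta_i^2 .
\]
Take the target $R\le\varepsilon$ with $0\le\varepsilon<\delta_1^2$, which is reached at iteration $J+1$. The progress variable is thus an increasing function of the work that remains. The rules we consider know neither this function nor the law of $J$.

\begin{theorem}[Staircase]\label{thm:stair}
Let $f\ge2$ be an integer. Let $J=f-1$ with probability $1/f$ and $J=2f^2$ otherwise.
\begin{enumerate}
\item[(i)] Any rule that uses $R_k$ only to detect the target needs at least $f^2$ iterations in expectation. This includes geometric restarting at the best rate.
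\item[(ii)] The ratchet needs at most $30f$ iterations in expectation.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:examples} contains the proof. Presolve would solve these programmes outright; their purpose is to show how much a rule can gain by comparing progress values.

\section{Related work}

\citet{lsz} show that, among rules that do not observe the run, a fixed cutoff is optimal. If its expected time is $\ell$, they give a universal schedule with expected time $O(\ell\log\ell)$ and prove that this order cannot be improved as a function of $\ell$. \citet{scaman} replaces the logarithm by a smaller factor for running-time laws with favourable quantiles. Both compete with $\ell$, which by Theorem~\ref{thm:stair} can be of order $(\Ts)^2$. In the resetting literature, \citet{kt} use a time-dependent rate to search without knowing the distance to the target, and \citet{amm} analyse space-dependent rates for given potentials.

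When the model is known, optimal state-dependent restarting is well understood. Threshold structure under monotonicity goes back to replacement theory \citep{derman}; besides \citet{km}, see \citet{apz} for partially observed restart problems. \citet{dtw} and \citet{jp} study hitting times with restarts through a variant of the Gittins index. \citet{streeter} derives the optimal restart policy for a known law of observation sequences and evaluates heuristics for an unknown law experimentally. Hyperband \citep{hyperband} needs no model, but it suspends and resumes runs, and its guarantees carry logarithmic factors. We know of no earlier rule that is within a constant factor of the optimal state-dependent policy for all monotone chains.

Several of our tools are borrowed. Lemma~\ref{lem:potential} restates the Bellman equation of \citet{km}. Ranking a run by the worst state it has visited follows the prevailing charge of \citet{weber}. The cost of the ratchet is bounded by backwards analysis \citep{seidel}, and its probability of failure by a ballot inequality \citep{takacs}.

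\section{Setting}
\label{sec:setting}

We use the reduced-state model of \citet[Section~5]{km}. It consists of a Borel set $\cS\subseteq[0,\infty)$, a target $\cT=\{R\le\varepsilon\}$, a Borel transition kernel $P$ and a restart law $\mu$. Each iteration is either a \emph{draw}, which starts a new run from a state with law $\mu$, or a \emph{move}, which replaces the current state $R$ by a state with law $P(\cdot\mid R)$. The first iteration is a draw. A run that has been abandoned is lost. Let $\Theta$ be the index of the first iteration that produces a state in $\cT$.

\begin{assumption}[Stochastic monotonicity]\label{ass:mono}
For every bounded non-decreasing $h$, the function $Ph(R):=\int h\,dP(\cdot\mid R)$ is non-decreasing.
\end{assumption}

This is Assumption~3 of \citet{km}, who verify it for a discretised diffusion. It is in force everywhere except in Proposition~\ref{prop:nonmono}.

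A \emph{policy} chooses between a draw and a move. It may use the entire past, independent randomness and full knowledge of $(P,\mu)$. Put $\Ts:=\inf\E[\Theta]$, the infimum being over all policies, and assume that it is finite. In the notation of \citet{km}, our $\Ts$ is $1+C^\star$ for the admissible set $\cA=[0,1]$; other sets are treated in Section~\ref{sec:variants}. A \emph{universal rule} is a policy that does not depend on $(P,\mu)$.

\section{Fixed thresholds: an error bound}
\label{sec:fixed}

The following function measures the value of holding a state.

\begin{lemma}[Potential]\label{lem:potential}
There is a non-increasing $\Phi:\cS\to[0,\Ts]$ such that $\Phi=\Ts$ on $\cT$, $\Phi=(P\Phi-1)^+$ outside $\cT$, and $\int\Phi\,d\mu=1$.
\end{lemma}

Let $R_1,R_2,\dots$ be a run that is never abandoned, and let $N\le\infty$ be the first age $k$ with $R_k\in\cT$. To break ties, give the run an independent label $U$, uniform on $[0,1]$. Its \emph{key} at age $k$ is
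\[
K_k:=\Bigl(\max_{l\le k}R_l,\ U\Bigr).
\]
Keys are ordered lexicographically. They never decrease along a run, and $K_N=K_{N-1}$ if $2\le N<\infty$. The run has one \emph{potential move} for each age $k<N$, and that move carries the key $K_k$.

A \emph{down-set} is a set of keys that contains every key below any of its members. Any two down-sets are nested. For a down-set $H$, define
\begin{equation}
X(H):=\#\{k<N:K_k\in H\},\qquad c(H):=\E[X(H)],\qquad s(H):=\Prob[N<\infty,\ K_N\in H].
\label{eq:cs}
\end{equation}
Let $G$ be the down-set of keys $(r,u)$ with $\Phi(r)>0$.

\begin{lemma}[Work and success]\label{lem:work}
We have $s(G)\ge1/\Ts$. Moreover, $c(H)\le\Ts s(H)$ for every down-set $H\subseteq G$.
\end{lemma}

The proofs of both lemmas are in Appendix~\ref{app:fixed}. In words, a threshold that is too loose wastes moves but needs at most $\Ts$ draws per success. A threshold that is too tight wastes draws but needs at most $\Ts$ moves per success. If draws and moves are about equally frequent, neither error is expensive.

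\begin{theorem}[Restart frequency bounds the loss]\label{thm:balance}
Let $H$ be a down-set with $0<c(H)<\infty$. Consider the policy that abandons each run at its first key outside $H$, and let $p:=1/(1+c(H))$ be the reciprocal of its mean run length. Then
\[
\E[\Theta]\le\frac{\Ts}{\min\{p,1-p\}}.
\]
\end{theorem}
\begin{proof}
Since $c(H)>0$, the set $H$ contains every key $(r,u)$ with $r\le\varepsilon$. A run therefore succeeds with probability $s(H)$, and Wald's identity gives $\E[\Theta]=(1+c(H))/s(H)$. If $H\supseteq G$, then $s(H)\ge1/\Ts$, so $\E[\Theta]\le\Ts/p$. Otherwise $H\subseteq G$ and $s(H)\ge c(H)/\Ts$, so $\E[\Theta]\le\Ts/(1-p)$.
\end{proof}

The choice $H=[0,\beta]\times[0,1]$ gives the ordinary policy that restarts when $R>\beta$.

\section{A self-calibrating restart rule}
\label{sec:rule}

Theorem~\ref{thm:balance} replaces $\beta^\star$ by a quantity that can be observed before any run succeeds. It does not yet give a universal rule. The mean $c(H)$ may come from runs that have probability about $1/\Ts$ and length about $\Ts$. Testing one candidate threshold then costs as much as solving the instance, and only a bounded number of such tests can be afforded.

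Algorithm~\ref{alg:ratchet} avoids separate tests. It works in stages of $n=1,2,4,\dots$ runs. Run $j$ of a stage may continue while fewer than $2j$ moves have been made in that stage at keys no worse than its own. When this test fails, the current key becomes the threshold. The threshold never rises within a stage.

\begin{algorithm}[ht]
\caption{The ratchet. It stops as soon as a state lies in $\cT$.}
\label{alg:ratchet}
\begin{algorithmic}[1]
\For{$n=1,2,4,\dots$}
  \State $b\gets\infty$;\quad $\cL\gets$ the empty list
  \For{$j=1,\dots,n$}
    \State draw $R\sim\mu$ and $U\sim\mathrm{Unif}(0,1)$;\quad $K\gets(R,U)$ \Comment{one iteration}
    \While{$K<b$}
      \If{at least $2j$ entries of $\cL$ are $\le K$}\label{line:test}
        \State $b\gets K$ \Comment{lower the threshold; this ends the run}
      \Else
        \State append $K$ to $\cL$;\quad move to $R\sim P(\cdot\mid R)$;\quad $K\gets\max\{K,(R,U)\}$ \Comment{one iteration}
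      \EndIf
    \EndWhile
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The expected iteration count}

For the analysis, let every stage carry out all its runs, so that reaching $\cT$ ends only the run concerned. This changes nothing up to time $\Theta$. Write $X_j(H)$ for the variable in~\eqref{eq:cs} belonging to run $j$ of a stage.

\begin{lemma}[One stage]\label{lem:stage}
In every stage the following hold.
\begin{enumerate}
\item[(i)] Each run uses at most $3$ iterations in expectation.
\item[(ii)] Let $H$ be a down-set, possibly depending on the runs. If $X_1(H)+\dots+X_l(H)\le2l$ for all $l\le j$, then the first $j$ runs make all their potential moves with keys in $H$.
\item[(iii)] A stage of $n$ runs reaches $\cT$ with probability at least $\bigl(1-\mathrm e^{-n/\Ts}\bigr)\bigl(1-\Ts/(2n)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[A constant factor]\label{thm:main}
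In every monotone model the ratchet satisfies $\E[\Theta]\le15\Ts-3$.
\end{theorem}

The proofs are in Appendix~\ref{app:main}. For part (i), run $j$ can make only moves that rank among the $2j$ best of the first $j$ runs, and by symmetry it owns at most two of these on average. For part (iii), consider the successful run with the smallest key. Lemma~\ref{lem:work} shows that the whole stage has, on average, at most $\Ts$ potential moves up to that key, whatever the value of $n$. They are therefore unlikely to exhaust the allowance.

The rule uses $\varepsilon$ only to stop. The bound therefore holds for all tolerances at once, although the optimal threshold may differ between them.

\subsection{Time limits}

A bound on the mean says nothing about a time limit well below $\Ts$. In that regime one wants to maximise a small probability of finishing. The ratchet does this too, up to constants, without being told the limit.

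\begin{theorem}[Every time limit]\label{thm:limit}
For an integer $t\ge1$, let $\pi_t$ be the supremum of $\Prob[\Theta\le t]$ over all policies. The ratchet satisfies $\Prob[\Theta\le74t]\ge\pi_t/52$.
\end{theorem}

The proof (Appendix~\ref{app:limit}) replaces the potential by a monotone coupling.

\subsection{Bounded restart probabilities and bounded memory}
\label{sec:variants}

In \citet{km} a policy chooses a restart probability $a$ from a compact set $\cA\subseteq[0,1]$. The solver then samples a uniform variable $v$ and restarts if $v<a$. Let $\Ts_\cA$ be the least expected count under this constraint, so that $\Ts_\cA-1$ is their $C^\star$.

\begin{corollary}[Any admissible set]\label{cor:cap}
For every $\cA$ there is a universal rule that uses only the probabilities $\min\cA$ and $\max\cA$ and satisfies $\E[\Theta]-1\le27\,(\Ts_\cA-1)$ in every monotone model.
\end{corollary}

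The rule consults the ratchet only at those iterations at which the choice of $a$ affects the outcome. Next, the list $\cL$ can be replaced by geometric restarting: each time the coin fires, the current key becomes the threshold. This version stores two keys and two counters.

\begin{proposition}[Calibration by geometric restarts]\label{prop:coin}
Replace the test on line~\ref{line:test} by an independent coin that fires with probability $1/\sqrt{jn}$. The resulting rule satisfies $\E[\Theta]\le162\,\Ts$ in every monotone model.
\end{proposition}

Both results are proved in Appendix~\ref{app:variants}.

\section{Lower bounds}
\label{sec:lower}

The heuristic of \citet{km} includes the current iterate among its candidate destinations. This suggests a variant of the model in which a draw still costs one iteration but may be rejected once its state has been seen. The variant is much easier, and its best factor is strictly smaller. The benchmark $\Ts$ is the same in both parts below.

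\begin{theorem}[The best universal factor]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] If a universal rule satisfies $\E[\Theta]\le\rho\,\Ts$ in every monotone model, then $\rho\ge5/2$.
\item[(ii)] Suppose that draws may be rejected. Alternating moves and draws, and accepting a draw exactly when it lowers the state, gives $\E[\Theta]\le2\Ts-1$. No universal rule achieves a factor below $2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i) uses models that look identical until the first success. Some require many draws and others one long uninterrupted run, and each new attempt at a long run must repeat the work of the previous one.

The constant factor depends on both features of the model. If the kernel may vary with the age of the run, then a single state outside $\cT$ can carry any law of $N$. This is the setting of the logarithmic lower bound of \citet{lsz}. If the kernel is fixed but not monotone, the loss is larger.

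\begin{proposition}[PDHG without monotonicity]\label{prop:nonmono}
For every universal rule and every integer $m\ge2$, there are a linear programme with only bound constraints and a restart law with the following properties. The progress variable of PDHG is a time-homogeneous Markov chain that violates Assumption~\ref{ass:mono}. The optimum satisfies $\Ts\le2m-1$, and the rule has $\E[\Theta]\ge m^2/2$.
\end{proposition}

The proof is in Appendix~\ref{app:examples}. In particular, the monotonicity of the kernel induced by projected PDHG, which \citet{km} leave undecided, fails in general.

\section{Conclusion}

In the monotone reduced-state model, not knowing the optimal threshold costs only a constant factor. It is enough to keep restarting and continuing in proportion, and the ratchet does so during the solve itself. We have not determined the best factor for irrevocable restarts, which lies between $5/2$ and $15$. The upper bounds assume monotone dynamics and a fixed restart law, and we make no claim about the performance of the rule inside a production solver.

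\appendix

\section{Proofs for Section~\ref{sec:fixed}}
\label{app:fixed}

\paragraph{Proof of Lemma~\ref{lem:potential}.}
We recall the argument of \citet[Lemma~1 and Theorem~4]{km}. Write $\mu h=\int h\,d\mu$. Set $V_0=0$ and
\[
V_{i+1}=\mathbf 1\{R>\varepsilon\}\bigl(1+\min\{PV_i,\ \mu V_i\}\bigr).
\]
By induction, $V_i$ is non-decreasing in $R$ and bounds from below the expected number of remaining iterations under any policy. The $V_i$ increase to a limit $V$, which solves the same equation by monotone convergence. Thus $V\le1+\mu V\le\Ts$. The policy that attains the minimum in this equation needs at most $V(R)$ further iterations from $R$ in expectation, so $\Ts=1+\mu V$. Take $\Phi=\Ts-V$. \qed

\paragraph{Proof of Lemma~\ref{lem:work}.}
Let $H\subseteq G$, and let $\sigma$ be the first age $k$ with $K_k\notin H$ or $k=N$. Then $X(H)=\sigma-1$. For $k<\sigma$ we have $R_k\notin\cT$ and $\Phi(R_k)>0$, and hence $P\Phi(R_k)=\Phi(R_k)+1$. So $\Phi(R_{k\wedge\sigma})-(k\wedge\sigma)$ is a martingale. Since $\Phi$ is bounded, $\E[\sigma]<\infty$ and
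\begin{equation}
c(H)=\E\bigl[\Phi(R_\sigma)-\Phi(R_1)\bigr].
\label{eq:drift}
\end{equation}
If $K_\sigma\notin H$, then $R_\sigma$ is the largest of $R_1,\dots,R_\sigma$, and the difference in~\eqref{eq:drift} is at most $0$. The event $K_\sigma\in H$ has probability $s(H)$, and on it the difference is at most $\Ts$. This proves $c(H)\le\Ts s(H)$.

For $H=G$, we have $\Phi(R_\sigma)=0$ when $K_\sigma\notin G$, and $\Phi(R_\sigma)=\Ts$ otherwise. Then~\eqref{eq:drift} reads $c(G)=\Ts s(G)-1$, which gives $s(G)\ge1/\Ts$. \qed

\section{Proofs for Section~\ref{sec:rule}}

We generate the complete paths and labels of all runs in advance, independently. Almost surely, different runs have different labels. A potential move is \emph{refused} if the rule abandons the run at that move. Within a stage $b$ never increases, and after a refusal at key $K$ we have $b\le K$.

We also use the ballot inequality: if $Y_1,\dots,Y_n$ are exchangeable, non-negative and integrable, then for $\lambda>0$
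\begin{equation}
\Prob\bigl[Y_1+\dots+Y_l>\lambda l\text{ for some }l\le n\bigr]\le\E[Y_1]/\lambda .
\label{eq:ballot}
\end{equation}
This is Doob's maximal inequality for the averages $(Y_1+\dots+Y_l)/l$, which form a martingale as $l$ decreases.

\subsection{Proofs of Lemma~\ref{lem:stage} and Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Proof of Lemma~\ref{lem:stage}.}
(i) Order the potential moves of runs $1,\dots,j$ by key, and by age among equal keys. Let $B_j$ be the set of those with fewer than $2j$ predecessors. Then $|B_j|\le2j$. The definition is symmetric in the $j$ runs, so run $j$ has at most $2$ members of $B_j$ in expectation.

Suppose that run $j$ makes a move with key $K$, so that $K<b$ at that time. No earlier refusal in the stage can have had a key $\le K$. Hence every predecessor of this move has been made and is recorded in $\cL$. By the test on line~\ref{line:test}, there are fewer than $2j$ of them, so the move lies in $B_j$. Adding the initial draw gives (i).

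(ii) Suppose not, and consider the first refusal at a key $K\in H$, say in run $l\le j$. If $K\ge b$ held just before it, then $b$ would be the key of an earlier refusal and would lie in $H$. So the refusal is caused by line~\ref{line:test}. At least $2l$ moves with keys in $H$ have then been made, and the refused move is one more. This contradicts $X_1(H)+\dots+X_l(H)\le2l$.

(iii) Let $Z_j$ be the key with which the complete path of run $j$ reaches $\cT$, provided that it does so and that this key lies in $G$. Otherwise put $Z_j=\infty$. Let $Z=\min_{j\le n}Z_j$ and $A=\{Z<\infty\}$. By Lemma~\ref{lem:work},
\[
\Prob[A]\ge1-(1-1/\Ts)^n\ge1-\mathrm e^{-n/\Ts}.
\]
On $A$, let $D_j$ be the number of potential moves of run $j$ with key $\le Z$. Outside $A$, let $D_j=0$. The $D_j$ are exchangeable.

Let $H_j$ be the set of keys in $G$ that are smaller than $\min_{i\ne j}Z_i$. This down-set is independent of run $j$. Since labels are distinct, $D_j\le X_j(H_j)$. Conditioning on the other runs and applying Lemma~\ref{lem:work},
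\begin{equation}
\E[D_j]\le\E[c(H_j)]\le\Ts\,\E[s(H_j)]=\Ts\,\Prob[Z_j=Z<\infty]=\frac{\Ts}{n}\,\Prob[A].
\label{eq:D}
\end{equation}
By~\eqref{eq:ballot}, the event that $A$ occurs and $D_1+\dots+D_l\le2l$ for all $l\le n$ has probability at least $\Prob[A]\,(1-\Ts/(2n))$. On this event, apply (ii) to the down-set of keys $\le Z$. The run that attains $Z$ makes all its moves and reaches $\cT$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
Put $x_i=2^i/\Ts$ and
\[
\psi(x):=1-(1-\mathrm e^{-x})\Bigl(1-\frac1{2x}\Bigr)^+ .
\]
The stages are independent, so Lemma~\ref{lem:stage} gives
\begin{equation}
\E[\Theta]\le3\Ts\sum_{i\ge0}x_i\prod_{l<i}\psi(x_l).
\label{eq:sum}
\end{equation}
Let $W(x)=5-x$ for $0<x\le1$ and $W(x)=x+1+2/x$ for $x\ge1$. We claim that
\begin{equation}
x+\psi(x)\,W(2x)\le W(x)\qquad\text{for all }x>0.
\label{eq:super}
\end{equation}

For $x\le\frac12$ we have $\psi(x)=1$, and equality holds.

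For $\frac12\le x\le1$ we have $W(2x)\le4$. Also $1-\mathrm e^{-x}\ge x/2$, so $\psi(x)\le1-(2x-1)/4$. The left side of~\eqref{eq:super} is thus at most $5-x$.

For $x\ge1$, inequality~\eqref{eq:super} says that $\psi(x)\le(x+2)/(2x^2+x+1)$, which rearranges to $(3x-1)\mathrm e^x\ge4x^3+x-1$. Bounding $\mathrm e^x$ below by its Taylor polynomial of degree four, it suffices to show that
\[
\Bigl(x+\frac{x^5}8\Bigr)+\Bigl(\frac52x^2+\frac{11}{24}x^4\Bigr)\ge\frac83x^3 .
\]
By the inequality of arithmetic and geometric means, the first bracket is at least $x^3/\sqrt2$ and the second at least $2x^3$. This proves the claim.

Since $W\ge0$, iterating~\eqref{eq:super} bounds the sum in~\eqref{eq:sum} by $W(x_0)=5-1/\Ts$. \qed

\begin{remark}[What the proof uses]
Theorem~\ref{thm:main} uses the Markov property and monotonicity only through Lemma~\ref{lem:work}. For arbitrary independent, identically distributed runs, the same proof gives $\E[\Theta]\le15T-3$ whenever some down-set $G$ satisfies $s(G)\ge1/T$ and $c(H)\le Ts(H)$ for all down-sets $H\subseteq G$.
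\end{remark}

\subsection{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

The map $H\mapsto\sum_{k\le t}\Prob[k<N,\ K_k\in H]$ is a finite measure on keys. Because of the labels it has no atoms, and on down-sets it equals $\E[\min\{X(H),t\}]$. If its total mass is at most $1/12$, let $H$ be the set of all keys. Otherwise choose a down-set $H$ of mass exactly $1/12$. In both cases $H$ contains every key $(r,u)$ with $r\le\varepsilon$. Call a run \emph{quick} if $N\le t+1$ and $K_N\in H$, and let $s$ be the probability of this event.

\paragraph{An upper bound for all policies.}
We show that
\begin{equation}
\pi_t\le25\,ts.
\label{eq:pit}
\end{equation}
Fix a policy and give its runs independent labels. It starts at most $t$ runs in $t$ iterations, so it succeeds by time $t$ through a quick run with probability at most $ts$. If $H$ is the set of all keys, this proves~\eqref{eq:pit}. Otherwise, every other success by time $t$ is the result of one of the policy's first $t$ moves with key outside $H$. Let $x_1,x_2,\dots$ be the states from which those moves are made.

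For comparison, take an infinite sequence of runs, each followed until it reaches $\cT$ or its key leaves $H$. Let $y_1,y_2,\dots$ be the states from which its successive moves are made. Let $F(r,\cdot)$ be the quantile function of $P(\cdot\mid r)$, which is non-decreasing in $r$ by Assumption~\ref{ass:mono}. Couple the two processes through independent uniform variables $v_i$, so that the moves lead to $x_i'=F(x_i,v_i)$ and $y_i'=F(y_i,v_i)$.

Call the state at which a run first has a key outside $H$ an \emph{exit state}. Since $H$ is a down-set, every $y_i$ is at most every exit state, in either process. We claim that $y_i\le x_i$ as long as none of $y_1',\dots,y_{i-1}'$ lies in $\cT$. This is clear if $x_i$ is an exit state, as $x_1$ is. Otherwise $x_i=x_{i-1}'\ge y_{i-1}'$ by induction. Moreover $y_{i-1}'\ge y_i$, because $y_{i-1}'$ either equals $y_i$ or is an exit state. This proves the claim.

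Consequently, if $x_i'\in\cT$ for some $i\le t$, then one of the first $t$ comparison moves reaches $\cT$, and its run is quick. These moves belong to the first $J$ comparison runs, where $J$ is the first $j$ with $\sum_{i\le j}\min\{X_i(H),t\}\ge t$. At $j=J$ this sum is at most $2t$, so Wald's identity gives $\E[J]\le24t$. The event $J\ge j$ is independent of run $j$. Hence a quick run occurs among the first $J$ with probability at most $s\,\E[J]\le24ts$, and~\eqref{eq:pit} follows.

\paragraph{A lower bound for the ratchet.}
Consider the stage with $2t\le n<4t$. For $t<j\le2t$, let $A_j$ be the event that run $j$ is quick. Let $F_j$ be the event that
\begin{itemize}
\item $X_1(H)+\dots+X_l(H)\le l$ for all $l<j$, and
\item at most $72t$ iterations precede run $j$, earlier stages included.
\end{itemize}
By Markov's inequality, some $X_i(H)$ with $i\le2t$ exceeds $t$ with probability at most $2/12$. By~\eqref{eq:ballot}, the variables $\min\{X_i(H),t\}$ violate the first condition with probability at most $1/12$. By Lemma~\ref{lem:stage}(i), the expected number of iterations before run $j$ is at most $3n+6t\le18t$, so the second condition fails with probability at most $1/4$. Hence $\Prob[F_j]\ge1/2$.

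On $F_j\cap A_j$ we have $X_1(H)+\dots+X_j(H)\le j-1+t\le2j$. Lemma~\ref{lem:stage}(ii) shows that run $j$ reaches $\cT$, so $\Theta\le72t+t+1\le74t$. Let $p$ be the probability of $\bigcup_j(F_j\cap A_j)$. The event $A_j$ is independent of everything before run $j$. Splitting the union according to the first index that occurs,
\[
p\ge\sum_{t<j\le2t}s\,\bigl(\Prob[F_j]-p\bigr)\ge ts\bigl(\tfrac12-p\bigr).
\]
With~\eqref{eq:pit}, this gives $p\ge\dfrac{ts}{2(1+ts)}\ge\dfrac{\pi_t}{2(25+\pi_t)}\ge\dfrac{\pi_t}{52}$. \qed

\subsection{Proofs of Corollary~\ref{cor:cap} and Proposition~\ref{prop:coin}}
\label{app:variants}

\paragraph{Proof of Corollary~\ref{cor:cap}.}
First suppose that $0,1\in\cA$. Make one draw and, if it misses $\cT$, start the ratchet with a new draw. The probability of a miss is at most $\min\{1,\Ts-1\}$, since after a miss every policy needs another iteration. By Theorem~\ref{thm:main}, treating $\Ts\le2$ and $\Ts\ge2$ separately,
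\begin{equation}
\E[\Theta]-1\le\min\{1,\Ts-1\}\,(15\Ts-3)\le27\,(\Ts-1).
\label{eq:27}
\end{equation}

In general let $a_-=\min\cA$, $a_+=\max\cA$ and $\gamma=a_+-a_-$. If $\gamma=0$ there is only one policy, and $\gamma=1$ has been treated, so let $0<\gamma<1$. Collapse $\cT$ to a single absorbing state $0$; this preserves monotonicity. Call a decision an \emph{opportunity} if its uniform variable $v$ lies in $[a_-,a_+)$. At every other decision all policies act alike, and a state outside $\cT$ is updated by the monotone kernel
\[
Q=\frac{a_-\,\mu+(1-a_+)\,P}{1-\gamma}.
\]
Let $0$ be absorbing for $Q$ as well, and put $L=\sum_{i\ge0}\gamma(1-\gamma)^iQ^i$. Compositions and mixtures of monotone kernels are monotone. Observed at the opportunities, the process is therefore an unconstrained monotone model with kernel $PL$ and restart law $\mu L$. Let $\Theta'$ be its count and $T'$ its optimum.

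Under any policy, $\Theta'-1$ is the number of opportunities among the $\Theta-1$ decisions, so Wald's identity gives
\[
\E[\Theta']-1=\gamma\,(\E[\Theta]-1).
\]
The lower bound in the proof of Lemma~\ref{lem:potential} is unaffected if a policy also sees the past states between opportunities. Hence $T'-1\le\gamma(\Ts_\cA-1)$.

Now run the rule of~\eqref{eq:27} in the observed model. That is, choose $a_+$ if this rule would restart at the current state and $a_-$ otherwise, and update its memory only if $v$ turns out to give an opportunity. Then
\[
\E[\Theta]-1\le27(T'-1)/\gamma\le27(\Ts_\cA-1).
\]
This is the required bound. \qed

\paragraph{Proof of Proposition~\ref{prop:coin}.}
Fix a stage and put $p_j=1/\sqrt{jn}$. Attach an independent uniform variable to every potential move. The coin fires at a move of run $j$ if that move is tested and its variable is below $p_j$.

Suppose that the coin fires in run $j$ at key $K$. Then $K<b$, so all potential moves of earlier runs with smaller keys were made. Their variables are at least $p_j$, because $p_i\ge p_j$ for $i<j$. Thus, among the potential moves of the first $j$ runs with variable below $p_j$, run $j$ has the smallest key. By symmetry this has probability at most $1/j$.

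The probability of firing in run $j$ equals $p_j$ times the expected number of tests in that run. So run $j$ makes at most $1/(jp_j)=\sqrt{n/j}$ moves in expectation, and the stage uses at most $3n$ iterations in expectation.

With $A$ and $D_j$ as in Appendix~\ref{app:main}, the stage succeeds if $A$ occurs and none of the moves counted by any $D_j$ has its variable below $p_j$. By~\eqref{eq:D}, it fails with probability at most
\[
\mathrm e^{-n/\Ts}+\sum_{j\le n}p_j\,\E[D_j]\le\mathrm e^{-n/\Ts}+\frac{2\Ts}n .
\]
This is at most $1/4$ for $n\ge9\Ts$. The first such stage has size $n_0<18\Ts$. Therefore $\E[\Theta]\le3n_0+3n_0\sum_{i\ge0}2^i4^{-i}=9n_0\le162\Ts$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{Part (i).}
Take states $r_1>r_2>\dots>\varepsilon$ and an absorbing target state $0$. We use two families of models, both with deterministic non-decreasing dynamics.
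\begin{itemize}
\item For $q\in(0,1]$, a draw gives $0$ with probability $q$ and $r_1$ otherwise, and $r_k$ always moves to $r_{k+1}$. Here $\Ts=1/q$.
\item For an integer $L\ge2$, a draw gives $r_1$. The state $r_k$ moves to $r_{k+1}$ if $k<L-1$, and to $0$ otherwise. Here $\Ts=L$.
\end{itemize}
Until the first success, every run shows $r_1,r_2,\dots$ in all these models. Given its internal randomness, a universal rule is therefore a fixed sequence of run lengths. For this sequence, let $\nu(t)-1$ be the number of draws and $\ell(t)$ the greatest age reached in the first $t$ iterations. In the first family, $\Theta>t$ has probability $(1-q)^{\nu(t)-1}$. In the second, $\Theta>t$ exactly when $\ell(t)<L$.

Fix a large integer $M$. Integrate the assumed bound over $q\in[1/M,1]$ in the first family. Sum it with weights $1/(L(L-1))$ over $2\le L\le M$ in the second. Keeping only the terms $1\le t\le M$ of $\E[\Theta]=\sum_{t\ge0}\Prob[\Theta>t]$, we obtain
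\[
\E\sum_{t=1}^M\Bigl(\frac1{\nu(t)}-\frac1M\Bigr)\le\rho\ln M,
\qquad
\E\sum_{t=1}^M\Bigl(\frac1{\ell(t)}-\frac1M\Bigr)\le\rho\,(1+\ln M).
\]
It therefore suffices to prove that, uniformly over all sequences of run lengths,
\begin{equation}
S:=\sum_{t=1}^M\Bigl(\frac1{\nu(t)}+\frac1{\ell(t)}\Bigr)\ge(5-o(1))\ln M .
\label{eq:five}
\end{equation}
We may assume that $\nu(M)$ and $\ell(M)$ are both at least $M/(5\ln M)$, since otherwise $S\ge5\ln M$.

Truncate the sequence at time $M$. Call a run a \emph{record} if it is longer than all earlier runs. Let the records have lengths $L_1<\dots<L_J$, let $\nu_j$ be the value of $\nu$ during record $j$, and put $\nu_{J+1}=\nu(M)$. Then $\nu_1=2$, and $\nu_j,L_j\ge j$ for $j\le J$. The following contributions to $S$ are disjoint.
\begin{itemize}
\item The draws contribute at least $\ln\nu(M)-1$ to $\sum1/\nu(t)$.
\item The moves of record $j$ contribute $(L_j-1)/\nu_j$ to $\sum1/\nu(t)$.
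\item The iterations at which $\ell$ increases contribute at least $\ln\ell(M)$ to $\sum1/\ell(t)$.
\item For $j<J$, the runs between records $j$ and $j+1$, together with the first $L_j$ iterations of record $j+1$, contribute at least $(\nu_{j+1}-\nu_j-1)/L_j+1$ to $\sum1/\ell(t)$. The runs after record $J$ contribute at least $(\nu_{J+1}-\nu_J)/L_J$.
\end{itemize}
Put $u_j=\sqrt{\nu_{j+1}/\nu_j-1}$. Since $L_j/\nu_j+(\nu_{j+1}-\nu_j)/L_j\ge2u_j$, these contributions give
\[
S\ge\ln\nu(M)+\ln\ell(M)-2+\sum_{j=1}^J\Bigl(1+2u_j-\frac2j\Bigr).
\]
The function $1+2u-3\ln(1+u^2)$ equals $1$ at $u=0$. Its only local minimum on $(0,\infty)$ is at $u=(3+\sqrt5)/2$, where it equals $0.0529\ldots>1/20$. Each summand is thus at least $3\ln(\nu_{j+1}/\nu_j)+1/20-2/j$, and $1/20-2/j\ge0$ for $j\ge40$. The logarithms telescope, and
\[
S\ge4\ln\nu(M)+\ln\ell(M)-O(1).
\]
This proves~\eqref{eq:five}.

\paragraph{Part (ii).}
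After the first draw, group the iterations into rounds of one move and one draw. A round replaces a state $R\notin\cT$ by $\min\{R',R''\}$, where $R'\sim P(\cdot\mid R)$ and $R''\sim\mu$. The expected new potential is at least
\[
\max\{P\Phi(R),\,1\}=\Phi(R)+1 .
\]
The potential starts with mean $1$ and never exceeds $\Ts$. So there are at most $\Ts-1$ rounds in expectation, and $\E[\Theta]\le2\Ts-1$.

For the lower bound take a single state $r>\varepsilon$ and a number $T>1$, and put $u=1-1/T$. In one model a draw reaches $\cT$ with probability $1/T$ and a move never does, so that $\Ts=T$. In the other the roles are exchanged, and $\Ts=T+1$. Both models are monotone, and they look identical until the first success. Condition on the randomness of the rule, and let $d(t)$ be its number of draws in $t$ unsuccessful iterations. The two expected counts add up to
\[
\sum_{t\ge0}\bigl(u^{d(t)}+u^{t-d(t)}\bigr)\ge\frac2{1-\sqrt u}\ge4T-2 .
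\]
The factor is therefore at least $(2T-1)/(T+1)$, which tends to $2$. \qed

\section{Proofs for the PDHG examples}
\label{app:examples}

In these examples the state produced by an iteration is the squared length of its PDHG step. A draw consists of sampling a starting point and taking the first step from it.

\paragraph{Proof of Theorem~\ref{thm:stair}.}
(i) We have $N=f$ with probability $1/f$ and $N=2f^2+1$ otherwise. Every cutoff $t\le\infty$ satisfies
\[
\E[\min\{N,t\}]\ge f^2\,\Prob[N\le t].
\]
This is trivial for $t<f$. For $f\le t\le2f^2$ the right side equals $f$ and the left side is at least $f$. For larger $t$ the left side is at least $(1-1/f)\,2f^2\ge f^2$. A rule that ignores the progress variable chooses each cutoff independently of the run to which it applies. Summing over the runs that it starts gives $\E[\Theta]\ge f^2\,\Prob[\Theta<\infty]$, which proves (i).

(ii) The dynamics $g(i)\mapsto g((i-1)^+)$ is non-decreasing. Drawing until $J=f-1$ and then continuing shows that $\Ts\le2f-1$. Apply Theorem~\ref{thm:main}. \qed

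\paragraph{Proof of Proposition~\ref{prop:nonmono}.}
Every sequence $s_1>\dots>s_L>s_{L+1}=0$ is a progress sequence of PDHG with unit step size. To see this, take variables $w_1,\dots,w_L\le0$ with costs $-\delta_l$, where $\delta_l=\sqrt{s_l-s_{l+1}}$, and start at $w_l=-l\delta_l$. Exactly the variables with $l\ge k$ move at step $k$, so its squared length is $s_k$. A finitely supported law on such sequences is realised by using one group of variables for each sequence, and starting all groups but the chosen one at $0$.

For $1\le j\le m$ and $1\le k\le m^2$, put $r_{j,k}=\varepsilon+1/(mk+j)$. A restart chooses a type $j$ uniformly. A run of type $j$ shows $r_{j,1},\dots,r_{j,m^2},0$, except that one type $j^\star$ shows $r_{j^\star,1},\dots,r_{j^\star,m-1},0$. The values $r_{j,k}$ are distinct, so each state determines its successor and the chain is time-homogeneous. It is not monotone: $r_{j^\star,m-1}$ moves to $0$, whereas the smaller state $r_{j,m}$ with $j\ne j^\star$ does not. Continuing only the runs of type $j^\star$ shows that $\Ts\le2m-1$.

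Choose $j^\star$ uniformly, and couple the process with the one in which no type is exceptional. The observations agree until a run of type $j^\star$ reaches age $m$. In the first $t\le m^2$ iterations of the latter process, at most $t/m$ runs reach age $m$ and no run reaches $\cT$. Averaged over $j^\star$, we therefore have $\Prob[\Theta\le t]\le t/m^2$. For some $j^\star$ it follows that
\[
\E[\Theta]\ge\sum_{t=0}^{m^2-1}\Bigl(1-\frac t{m^2}\Bigr)\ge\frac{m^2}2 ,
\]
as claimed. \qed

\end{document}
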